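# Optimal measurements for saturated data: the recovery radius of low-dimensional cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Sechaud, Jacques, Abry and Tachella showed that $m$ independent Gaussian measurements clipped at level $\mu$ determine the signals of norm up to almost $\mu/2$ in a cone of $\mathbb R^n$ whose directions have covering numbers at most $\epsilon^{-k}$ for $\epsilon<\epsilon^*$. We ask how far this radius can be raised by any choice of measurement vectors of the same scale, that is, of norm $\sqrt n$. With $H=\min\{n,k\log(1/\epsilon^*)\}$, the worst-case answer has order $\mu m/\sqrt{kH}$. For $m\ge 9k$, a random matrix with strongly dependent rows attains this radius on each such cone. For $k\ge4$ and $H\ge100$, we construct one cone on which no matrix with $mn\le e^{H/16}$ does better. For larger $m$, the bound holds for matrices chosen independently of the cone. For $s$-sparse signals with $s\le n^{1/3}$, $m\ge8s$ and $n$ large, the best radius over all correlations between standard Gaussian rows has order $\mu m/(s\sqrt{\log n})$. Dependent rows also remove a logarithmic factor from the known measurement bounds for stable declipping.

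## 1 Introduction

A sensor of limited dynamic range is described by the forward equation
$$
y=\eta(Ax),\qquad \eta(t)=\max\{-\mu,\min\{t,\mu\}\},
$$
where $\eta$ acts entrywise, $A\in\mathbb R^{m\times n}$ has rows $a_i$, and $x$ belongs to a signal set $\mathcal X$. Sechaud et al. (2026) learn to invert this map from clipped data by assuming that $\mathcal X$ is a cone. Their recovery guarantee (their Theorem 1) concerns cones whose directions have covering numbers at most $\epsilon^{-k}$ for $\epsilon<\epsilon^*$. If $A$ has independent standard Gaussian entries and $m\ge k\log(1/\epsilon^*)$, then with high probability $\eta\circ A$ is injective on the signals of norm less than $R$, for any $R<\mu(\frac12-\frac{k+1}m)$.

This radius does not grow with $m$, and the Gaussian matrix is only one possible design. Lowering the gain of the sensors increases the radius trivially, so we keep the rows at norm $\sqrt n$, or standard Gaussian, and leave everything else free.

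Let $H=\min\{n,k\log(1/\epsilon^*)\}$. One might expect $\mu m/H$ to be the limit, since independent Gaussian rows cannot exceed this order on some cones (Example 1). We show that only the square root of the entropy $H$ has to be paid. Our contributions are the following.

- **An obstruction.** For $k\ge4$ and $H\ge100$, one cone forces $R\le70\mu m/\sqrt{kH}$ for all matrices with $mn\le e^{H/16}$, even those designed for that cone (Theorem 1). An analogous bound holds for $s$-sparse vectors, $n\ge64s^2$, and Gaussian matrices with any row correlation (Theorem 2).
- **A matching construction.** For $m\ge9k$, rows spaced equally in about $4k$ random planes give $R\ge c\mu m/\sqrt{kH}$ with high probability on each cone of the class (Theorem 3).
- **The cost of stability.** Put $\lambda=\mu/R\le1$. On the cone of Theorem 1, within the same range of $m$, injectivity needs order $\sqrt{kH}/\lambda$ measurements. A lower Lipschitz bound of order $\lambda^{3/2}$ needs order $H/\lambda$. Both orders are attained (Theorem 4 and Corollary 3).

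Section 2 discusses earlier work. Section 3 states the obstructions, Section 4 gives the construction, and Section 5 combines them. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Recovery guarantees for saturated measurements

Foucart and Needham (2016) treat sparse signals of moderate norm, and Sechaud et al. (2026) extend their guarantee to cones. Alharbi et al. (2024) characterize the frames that allow declipping on a ball, and ask for the least size of such a frame of unit vectors (their Problem 3.1).

The closest quantitative work is that of Abdalla et al. (2025). For independent rows, they obtain the lower Lipschitz bound $c\lambda^{3/2}$ from $m\ge C\lambda^{-1}\log(1/\lambda)\,n$ measurements on $\mathbb R^n$. For $s$-sparse vectors they use $m\ge C\lambda^{-1}\log(1/\lambda)\,s\log(en/s)$ (their Theorems 1.7 and 1.10(I)). They also prove that the exponent $3/2$ is optimal on $\mathbb R^n$ for all rows of norm $\sqrt n$. Growth of the radius with $m$ is therefore already known for these sets. We are not aware of an earlier result that optimizes the radius over matrices on a low-dimensional cone.

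### 2.2 Planks and polarization

A measurement is unsaturated when the signal lies in a plank. Equally spaced directions in a plane are extremal for covering a sphere by planks (Jiang and Polyanskii, 2017). They are also extremal for the strong polarization inequality, proved by Martínez and Ortega-Moreno (2026a). They are the building block of our construction.

Strong polarization provides one direction that avoids most of a given family of planks, but a thin cone need not contain that direction. We use instead an inequality from the proof of the Gaussian product inequality by Ouimet and Greaves (2026), which implies that such directions are not too rare. That inequality is the main outside ingredient of this paper.

## 3 Analysis of the limits of signal recovery

### 3.1 Problem formulation

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants. A cone is a set $\mathcal X\subset\mathbb R^n$, containing a nonzero vector, with $g\mathcal X=\mathcal X$ for all $g>0$. Write
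$$
S_{\mathcal X}=\{x/\|x\|:x\in\mathcal X,\ x\ne0\},\qquad \mathcal X_R=\{x\in\mathcal X:\|x\|<R\}.
$$
For a subset $S$ of the unit sphere, $\mathcal N(S,\epsilon)$ is its covering number with centres in $S$, and $\dim S$ is its upper box-counting dimension. Its Gaussian width is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian.

**Definition 1.** For $1\le k\le n$ and $0<\epsilon^*<1/2$, the class $\mathcal C(n,k,\epsilon^*)$ consists of the cones with $\mathcal N(S_{\mathcal X},\epsilon)\le\epsilon^{-k}$ for all $\epsilon<\epsilon^*$. Its entropy is
$$
H=\min\{n,\ k\log(1/\epsilon^*)\}\ \ge\ k\log2 .
$$

**Definition 2.** The *recovery radius* and the *stability constant* are
$$
\rho(A,\mathcal X)=\sup\{R\ge 0:\eta\circ A\text{ is injective on }\mathcal X_R\},
$$
$$
\ell_R(A,\mathcal X)=\inf_{x\ne x'\in\mathcal X_R}\frac{\|\eta(Ax)-\eta(Ax')\|}{\sqrt m\,\|x-x'\|}.
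$$
We write $\lambda=\mu/R$, and call $A$ *admissible* if all its rows have norm $\sqrt n$.

The following observation is essentially part of Theorem 2.1 of Alharbi et al. (2024).

**Proposition 1.** *Let $V\subset\mathcal X$ be a subspace of dimension $d$ and $\theta\in V$ a unit vector. If $\delta>0$ and fewer than $d$ rows satisfy $|\langle a_i,\theta\rangle|\le\delta$, then $\rho(A,\mathcal X)\le\mu/\delta$.*

*Proof.* Put $x=(\mu/\delta)\theta$ and choose $h\in V\setminus\{0\}$ orthogonal to those rows. All other entries of $Ax$ exceed $\mu$ in absolute value. Hence $\eta(A(x+\tau h))=\eta(Ax)$ for all small $\tau$. ∎

For $k\ge4$ we fix
$$
d=\lfloor k/4\rfloor\ge k/8,\qquad M=\lfloor e^{H/4}\rfloor .
$$

**Proposition 2.** *Any union of $M$ subspaces of dimension $d$ belongs to $\mathcal C(n,k,\epsilon^*)$, and its set of directions has dimension $d-1<k$.*

*Proof.* Let $\epsilon<\epsilon^*<1/2$. The unit sphere of each subspace is covered by at most $(3/\epsilon)^d\le\epsilon^{-3k/4}$ balls, and $M\le\epsilon^{-k/4}$. A finite union of spheres of dimension $d-1$ has dimension $d-1$. ∎

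These cones thus satisfy all the geometric hypotheses of Sechaud et al. (2026).

**Example 1 (independent rows).** Suppose that $n\ge ke^{H/4}$, and take the $M$ subspaces mutually orthogonal. Let $A$ have independent standard Gaussian entries, with $m\ge H/8$, and put $\delta=H/(16m)$. Pick one unit vector in each subspace. Each of them satisfies $\min_i|\langle a_i,\theta\rangle|>\delta$ with probability at least $(1-\delta)^m\ge e^{-H/8}$, independently of the others. By Proposition 1,
$$
\rho(A,\mathcal X)\le16\mu m/H
$$
with probability at least $1-\exp(-Me^{-H/8})$.

### 3.2 A cone that defeats every matrix

**Theorem 1.** *Let $4\le k\le n$ and $H\ge100$. Let $\mathcal X$ be the union of $M$ independent, uniformly distributed subspaces of dimension $d$. For a matrix $A\in\mathbb R^{m\times n}$ whose rows have norm at least $\sqrt n$, consider the bounds*
$$
\rho(A,\mathcal X)\le\frac{70\,\mu m}{\sqrt{kH}},\qquad
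\ell_R(A,\mathcal X)\le91\,\lambda^2\sqrt{\frac mH}\quad\text{for all }R>0. \tag{1}
$$

*(a) For every $m$ and every fixed such matrix, (1) holds with probability at least $1-\exp(-e^{H/8}/8)$.*

*(b) With probability at least $1-\exp(-e^{H/8}/16)$, (1) holds simultaneously for all $m$ with $mn\le e^{H/16}$ and all such matrices.*

In part (b), the matrix may be designed with full knowledge of the cone. The proof is in Appendix A. Whatever the matrix, at least a fraction $e^{-H/8}/4$ of all directions satisfy $\sum_i\langle a_i,\theta\rangle^{-2}\le128m^2/H$. The cone has about $e^{H/4}$ independent chances to contain one of them. The probability that it misses them all is small enough for a union bound over a net of matrices.

### 3.3 Sparse signals

Let $\mathcal K_s$ be the cone of $s$-sparse vectors in $\mathbb R^n$. We say that $A$ is a *correlated Gaussian matrix* if its columns are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and may be singular. Each row is then standard Gaussian, and the usual Gaussian matrix corresponds to $\Sigma=I$.

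**Theorem 2.** *Let $n\ge64s^2$. For every $m$ and every such $\Sigma$, with probability at least $1-8s/\sqrt n$,*
$$
\rho(A,\mathcal K_s)\le\frac{5\,\mu m}{s\sqrt{\log(n/s^2)}}.
$$

The proof is in Appendix B.

## 4 Pencil measurement approach

### 4.1 Construction

**Definition 3.** Let $1\le J\le m$ and $N=\lfloor m/J\rfloor\ge m/(2J)$. Draw independent pairs $(u_j,v_j)$, $1\le j\le J$, in one of two ways:

- *spherical:* $\sqrt n$ times a uniformly random orthonormal pair;
- *Gaussian:* two independent standard Gaussian vectors.

The *pencil matrix* has the rows
$$
a_{j,l}=\cos(\pi l/N)\,u_j+\sin(\pi l/N)\,v_j,\qquad 1\le j\le J,\quad 0\le l<N,
$$
completed to $m$ rows by repeating $a_{1,0}$.

The spherical version is admissible, and the Gaussian version is a correlated Gaussian matrix. Theorems 3 and 4 hold for both. Put
$$
z_j(x)=(\langle u_j,x\rangle,\langle v_j,x\rangle)\in\mathbb R^2 .
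$$
The $j$th pencil measures $z_j(x)$ along $N$ equally spaced lines. One of these is within angle $\pi/(2N)$ of $z_j(x)^\perp$, so
$$
\min_l|\langle a_{j,l},x\rangle|\le\frac{\pi\|z_j(x)\|}{2N}\le\frac{\pi J}{m}\|z_j(x)\|. \tag{2}
$$

### 4.2 Recovery radius

**Theorem 3.** *Let $k\ge1$, let $\mathcal X$ be a cone with $\dim S_{\mathcal X}\le k$, and let $A$ be a pencil matrix with $J=\lceil4k+4\rceil\le m$. For every $t>0$, with probability at least $1-2e^{-t^2/2}$,*
$$
\rho(A,\mathcal X)\ge\frac{\mu m}{4\pi\sqrt J\,\big(\sqrt J+w(S_{\mathcal X})+t\big)}. \tag{3}
$$
*In particular, if $\mathcal X\in\mathcal C(n,k,\epsilon^*)$ and $m\ge9k$, then $\rho(A,\mathcal X)\ge c\mu m/\sqrt{kH}$ with probability at least $1-2e^{-4H}$.*

The law of $A$ depends only on $m$, $n$ and $k$. The proof is in Appendix C.

The square root can be explained by (2). For a signal of norm $R$ to saturate half of the pencils completely, their projections must have size of order $\mu m/J$. This Gaussian deviation has probability exponentially small in $(\lambda m)^2/J$. With independent rows, complete saturation has probability exponentially small only in $\lambda m$. Comparing each exponent with $H$ gives the two radii.

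### 4.3 Stability

With more pencils, the same construction gives stable recovery.

**Theorem 4.** *There are absolute constants $C_0,c>0$ with the following property. Let $\mathcal X$ be a cone, $\bar w=w(S_{\mathcal X-\mathcal X})$ and $J=\lceil C_0(\bar w^2+1)\rceil$. If $\lambda=\mu/R\le1$ and $m\ge604J/\lambda$, then the pencil matrix satisfies*
$$
\ell_R(A,\mathcal X)\ge c\lambda^{3/2}
$$
*with probability at least $1-3e^{-J/50}$.*

Thus $Cn/\lambda$ measurements suffice on $\mathbb R^n$, and $Cs\log(en/s)/\lambda$ suffice on $\mathcal K_s$. These are the bounds of Abdalla et al. (2025) without the factor $\log(1/\lambda)$, at the price of dependent rows. The proof is in Appendix D.

## 5 Consequences

### 5.1 The optimal radius

Theorems 1(b) and 3, with Proposition 2, give the following.

**Corollary 1.** *If $4\le k\le n$, $H\ge100$ and $9k\le m\le e^{H/16}/n$, then*
$$
\frac{c\,\mu m}{\sqrt{kH}}\ \le\ \inf_{\mathcal X\in\mathcal C(n,k,\epsilon^*)}\ \sup_{A\ \mathrm{admissible}}\rho(A,\mathcal X)\ \le\ \frac{70\,\mu m}{\sqrt{kH}}.
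$$

When $n\ge k\log(1/\epsilon^*)$, this radius has order $\mu m/(k\sqrt{\log(1/\epsilon^*)})$. By Theorem 1(a), pencils remain optimal for all larger $m$ among the designs that do not depend on the cone. On the cone of Example 1, they improve on independent rows by a factor of at least $c\sqrt{\log(1/\epsilon^*)}$.

**Corollary 2.** *Let $s\le n^{1/3}$ and $m\ge8s$. With probability tending to one as $n\to\infty$, the Gaussian pencil matrix with $J=4s+4$ has $\rho(A,\mathcal K_s)\ge c\mu m/(s\sqrt{\log n})$. Any given correlated Gaussian matrix has $\rho(A,\mathcal K_s)\le C\mu m/(s\sqrt{\log n})$ with probability tending to one, uniformly in $\Sigma$.*

*Proof.* Use (3) with $k=s$, $t^2=s\log n$ and the standard bound $w(S_{\mathcal K_s})^2\le Cs\log(en/s)$. The second claim is Theorem 2. ∎

### 5.2 Two measurement thresholds

**Corollary 3.** *Let $\mathcal X$ be a cone satisfying the conclusion of Theorem 1(b). Let $\lambda\le1$, and consider admissible matrices with $mn\le e^{H/16}$.*

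*(i) Injectivity on $\mathcal X_R$ requires $m\ge\sqrt{kH}/(70\lambda)$. It is attainable if $m\ge C\sqrt{kH}/\lambda$.*

*(ii) The bound $\ell_R\ge\kappa\lambda^{3/2}$ requires $m\ge(\kappa/91)^2H/\lambda$. It is attainable with $\kappa=c$ if $m\ge CH/\lambda$.*

*Proof.* The necessary conditions are (1), and sufficiency in (i) is Theorem 3. The set $\mathcal X-\mathcal X$ is a union of at most $M^2$ subspaces of dimension at most $2d$. Gaussian concentration gives $\bar w\le\sqrt{2d}+\sqrt{2\log M^2}\le2\sqrt H$, and Theorem 4 completes (ii). ∎

### 5.3 Unit-norm frames

The case $\mathcal X=\mathbb R^n$ answers Problem 3.1 of Alharbi et al. (2024) up to an absolute constant.

**Corollary 4.** *For $0<\Lambda\le1$, the least number of unit vectors whose measurements, clipped at $\Lambda$, determine every point of the unit ball of $\mathbb R^n$ has order $n+\sqrt n/\Lambda$.*

*Proof.* Rescale the vectors to norm $\sqrt n$, so that $\mu=\Lambda\sqrt n$. Theorem 3 with $k=n-1$ gives the upper bound.

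Conversely, $m\ge n$ is clearly necessary. By Proposition 1, every unit vector $\theta$ must have at least $n$ rows with $|\langle a_i,\theta\rangle|\le2\mu$. Averaging over $\theta$, with the small-ball bound (8) below, gives $2\mu m\ge n$. ∎

## 6 Conclusion

For measurement vectors of norm $\sqrt n$, and in the range of Corollary 1, the recovery radius of Sechaud et al. (2026) can be raised to order $\mu m/\sqrt{kH}$ and no further. The optimal design concentrates its rows in a few planes.

Our bounds match only up to absolute constants. Theorem 3 concerns uniqueness and does not provide an efficient decoder. We have not determined whether Theorem 1(b) extends to all $m$ with a different cone, or whether $\log(n/s^2)$ in Theorem 2 can be replaced by $\log(en/s)$.

## A Appendix: Proof of Theorem 1

We first state the outside result and deduce a lower bound on the proportion of heavily saturated directions. Terms of the form $1/0$ are read as $+\infty$.

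**Theorem 5** (Ouimet and Greaves, 2026, inequality (8) and the paragraph after it; see also Martínez and Ortega-Moreno, 2026b, Lemma 5.4). *Let $\xi\in\mathbb R^m$ be a centred Gaussian vector with unit variances and an arbitrary, possibly singular, correlation matrix. For all $c_1,\dots,c_m>0$,*
$$
\mathbb E\exp\Big(-\frac12\sum_i\frac{c_i^2}{\xi_i^2}\Big)\ge\exp\Big(-\sum_ic_i\Big).
$$

**Lemma 1.** *For such a vector $\xi$ and $t\ge\log2$,*
$$
\mathbb P\Big(\sum_i\xi_i^{-2}\le\frac{4m^2}t\Big)\ge\frac12e^{-t}.
$$

*Proof.* Put $D=\sum_i\xi_i^{-2}$ and take $c_i=t/m$. Then
$$
e^{-t}\le\mathbb E\,e^{-t^2D/(2m^2)}\le\mathbb P(D\le4m^2/t)+e^{-2t},
$$
and $e^{-2t}\le e^{-t}/2$. ∎

**Lemma 2.** *Let $100\le H\le n$, let $A$ be admissible, and let $\theta$ be uniform on the unit sphere. With probability at least $e^{-H/8}/4$,*
$$
\sum_i\langle a_i,\theta\rangle^{-2}\le\frac{128m^2}H. \tag{4}
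$$

*Proof.* Write $\theta=g/\|g\|$ with $g$ standard Gaussian. Apply Lemma 1 to $\xi_i=\langle a_i,g\rangle/\sqrt n$ with $t=H/8$. When $\|g\|\le2\sqrt n$, we have $|\langle a_i,\theta\rangle|\ge|\xi_i|/2$, so the event of Lemma 1 implies (4). Finally,
$$
\mathbb P(\|g\|>2\sqrt n)\le e^{-n/2}\le e^{-H/8}/4. \qquad ∎
$$

We now prove the theorem. Choose a uniformly random unit vector $\theta_r$ in each of the $M$ subspaces. These vectors are independent and uniform on the unit sphere. Put
$$
E=e^{H/16},\qquad \delta_m=\frac{\sqrt{kH}}{70m}.
$$
For a fixed admissible matrix, Lemma 2 and $M\ge E^4/2$ give
$$
\mathbb P\big(\text{no }\theta_r\text{ satisfies (4)}\big)\le\exp\big(-ME^{-2}/4\big)\le\exp(-E^2/8). \tag{5}
$$

**A net of matrices.** Take a $\delta_m$-net of the sphere of radius $\sqrt n$. Since $\sqrt{kH}\ge20$ and $n\ge100$, its size can be bounded by
$$
(1+2\sqrt n/\delta_m)^n\le(1+7m\sqrt n)^n\le(mn)^n .
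$$
There are at most $(mn)^{mn}$ matrices with $m$ rows from this net. Summing over all $m$ with $mn\le E$ gives at most
$$
E^{E+1}\le\exp(EH/8)\le\exp(E^2/16)
$$
matrices, because $E\ge2H$ for $H\ge100$. By (5), with probability at least $1-\exp(-E^2/16)$, each of them satisfies (4) for some $\theta_r$.

**Counting unsaturated rows.** Given $A$, put $\bar a_i=\sqrt n\,a_i/\|a_i\|$. For part (a), let $a_i'=\bar a_i$. For part (b), let $a_i'$ be a net point within $\delta_m$ of $\bar a_i$. In both cases, on an event of the stated probability, some $\theta=\theta_r$ satisfies (4) for the rows $a_i'$.

If $\delta\ge\delta_m$ and $|\langle a_i,\theta\rangle|\le\delta$, then $|\langle\bar a_i,\theta\rangle|\le\delta$ and so $|\langle a_i',\theta\rangle|\le2\delta$. Each such row contributes at least $1/(4\delta^2)$ to (4). Hence
$$
\#\{i:|\langle a_i,\theta\rangle|\le\delta\}\le\frac{512\,\delta^2m^2}H\qquad\text{for all }\delta\ge\delta_m. \tag{6}
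$$

**The radius.** At $\delta=\delta_m$, the right side of (6) equals $512k/4900<k/8\le d$. Proposition 1 gives $\rho(A,\mathcal X)\le\mu/\delta_m$, which is the first bound in (1).

**The stability constant.** If $\lambda<\delta_m$, then $R>\rho(A,\mathcal X)$ and $\ell_R=0$. Otherwise put $x=R\theta/2$ and $I=\{i:|\langle a_i,x\rangle|\le\mu\}$. By (6) with $\delta=2\lambda$,
$$
|I|\le2048\,\lambda^2m^2/H.
$$
Let $x'=(1-\tau)x$ with $\tau>0$ small. The clipped measurements of $x$ and $x'$ agree outside $I$, and differ by at most $\tau\mu$ in each entry of $I$. Therefore
$$
\ell_R(A,\mathcal X)\le\frac{\tau\mu\sqrt{|I|}}{\sqrt m\,\tau R/2}\le91\,\lambda^2\sqrt{m/H}. \qquad ∎
$$

## B Appendix: Proof of Theorem 2

We apply the second moment method to a family of sparse vectors arranged as in a superposition code (Joseph and Barron, 2012).

Choose $s$ disjoint blocks of $B=\lfloor n/s\rfloor\ge n/(2s)$ coordinates. Let $T$ be the set of unit vectors having one entry $s^{-1/2}$ in each block and zeros elsewhere. Put
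$$
t=\frac s4\log\frac n{s^2}\ge\log2,\qquad K=\Big\{y\in\mathbb R^m:\sum_iy_i^{-2}\le\frac{4m^2}t\Big\}.
$$
For $\theta\in T$, the vector $A\theta$ has law $\mathcal N(0,\Sigma)$. By Lemma 1, $p=\mathbb P(A\theta\in K)\ge e^{-t}/2$.

If $\theta,\theta'\in T$ share $r$ nonzero coordinates, then $A\theta$ and $A\theta'$ have cross-covariance $\varrho\Sigma$ with $\varrho=r/s$. Gaussian hypercontractivity (Nelson, 1973) states that for such a pair
$$
\mathbb E f(A\theta)f(A\theta')\le\|f\|_{L^{1+\varrho}(\mathcal N(0,\Sigma))}^2 .
$$
With $f=\mathbf 1_K$, this gives
$$
\mathbb P(A\theta\in K,\ A\theta'\in K)\le p^{2/(1+\varrho)}\le p^{2-2r/s}.
$$

Let $Z=\#\{\theta\in T:A\theta\in K\}$. For a uniformly random pair in $T$, the overlap $r$ is binomial with parameters $s$ and $1/B$. Also $p^{-2/s}\le4e^{2t/s}=4\sqrt n/s$. Thus
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\Big(1+\frac{p^{-2/s}}B\Big)^s\le\exp\Big(\frac{8s}{\sqrt n}\Big).
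$$
By Cauchy–Schwarz, $\mathbb P(Z>0)\ge1-8s/\sqrt n$.

Suppose that $A\theta\in K$, and put $\delta=s\sqrt{\log(n/s^2)}/(5m)$. At most $4\delta^2m^2/t=16s/25<s$ rows satisfy $|\langle a_i,\theta\rangle|\le\delta$. Apply Proposition 1 to the coordinate subspace on the support of $\theta$. ∎

## C Appendix: Proof of Theorem 3

As in Sechaud et al. (2026), we count the unsaturated measurements and then apply an embedding lemma to them. The standard Gaussian inequalities used here and in Appendix D can be found in Vershynin (2018).

Let $U$ be the matrix with rows $u_j$. It can be coupled with a $J\times n$ standard Gaussian matrix $G$ so that
$$
\mathbb E[G\mid U]=\kappa_nU,\qquad \kappa_n\ge1/\sqrt2. \tag{7}
$$
In the Gaussian case, take $G=U$. In the spherical case, obtain $U$ by normalizing the rows of $G$, and use $\mathbb E\|g\|\ge\sqrt{n/2}$.

In both cases, for a unit vector $\theta$ and $t>0$, each row $a$ of the pencil matrix satisfies
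$$
\mathbb P(|\langle a,\theta\rangle|\le t)\le t. \tag{8}
$$
Indeed, the density of $\langle a,\theta\rangle$ is at most $1/\sqrt{2\pi}$, except in the spherical case with $n=2$. There the probability is $\frac2\pi\arcsin(t/\sqrt2)\le t$ for $t\le1$.

**Lemma 3.** *Let $T$ be a subset of the unit sphere. With probability at least $1-2e^{-t^2/2}$,*
$$
\sup_{x\in T}\Big(\sum_j\|z_j(x)\|^2\Big)^{1/2}\le2\sqrt2\,\big(\sqrt J+w(T)+t\big).
$$

*Proof.* The function $F(G)=\sup_{x\in T}\|Gx\|$ is convex, positively homogeneous and $1$-Lipschitz. Gordon's comparison inequality gives $\mathbb EF(G)\le\sqrt J+w(T)$. By (7), Jensen's inequality and Gaussian concentration, for $\beta>0$,
$$
\mathbb Ee^{\beta F(U)}\le\mathbb Ee^{\sqrt2\beta F(G)}\le\exp\big(\sqrt2\beta(\sqrt J+w(T))+\beta^2\big).
$$
Taking $\beta=t/\sqrt2$ shows that $F(U)\le\sqrt2(\sqrt J+w(T)+t)$ outside an event of probability $e^{-t^2/2}$. The same holds for the matrix with rows $v_j$. Add the two bounds. ∎

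The next lemma is the usual embedding argument (Sauer et al., 1991), included to cover spherical rows.

**Lemma 4.** *Suppose that $\dim S_{\mathcal X}\le k$. Let $b_1,\dots,b_q$ be independent random vectors satisfying (8), with $q>2k+2$. Almost surely, no nonzero $h\in\mathcal X-\mathcal X$ is orthogonal to all of them.*

*Proof.* By homogeneity and a countable union, it suffices to fix $\tau,L>0$, to work on the event $\max_i\|b_i\|\le L$, and to consider $h$ in
$$
D_\tau=\{x-x':x,x'\in\mathcal X_1,\ \|x-x'\|\ge\tau\}.
$$
Choose $k'>k$ with $q>2k'+2$. The set $\mathcal X_1$ is covered by $O(\epsilon^{-k'-1})$ balls of radius $\epsilon$. Hence $D_\tau$ is covered by $O(\epsilon^{-2k'-2})$ such balls with centres in $D_\tau$.

If some $h\in D_\tau$ is orthogonal to every $b_i$, then some centre $h_0$ satisfies $|\langle b_i,h_0\rangle|\le L\epsilon$ for all $i$. By (8), this has probability $O(\epsilon^{-2k'-2})(L\epsilon/\tau)^q$, which tends to zero with $\epsilon$. ∎

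We now prove (3). Any choice of one row from each of more than $2k+2$ distinct pencils satisfies the hypotheses of Lemma 4. There are finitely many choices, so almost surely its conclusion holds for all of them.

Work also on the event of Lemma 3 for $T=S_{\mathcal X}$, and write $Q=\sqrt J+w(S_{\mathcal X})+t$. For each $x\in\mathcal X$, more than $J/2\ge2k+2$ indices $j$ satisfy
$$
\|z_j(x)\|\le4Q\|x\|/\sqrt J. \tag{9}
$$
Otherwise $\sum_j\|z_j(x)\|^2$ would exceed $8Q^2\|x\|^2$. By (2), each of these pencils contains a row $a$ with
$$
|\langle a,x\rangle|\le4\pi\sqrt J\,Q\|x\|/m .
$$
If $\|x\|$ is less than the right side of (3), then $|\langle a,x\rangle|<\mu$. Any $x'\in\mathcal X$ with $\eta(Ax')=\eta(Ax)$ therefore has $x-x'$ orthogonal to all these rows. Hence $x'=x$, which proves (3).

Finally, let $\mathcal X\in\mathcal C(n,k,\epsilon^*)$. Then $\dim S_{\mathcal X}\le k$, and $\mathcal N(S_{\mathcal X},\epsilon)\le\min\{\epsilon,\epsilon^*\}^{-k}$ for all $\epsilon>0$. Dudley's inequality gives
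$$
w(S_{\mathcal X})\le C\int_0^2\sqrt{k\log\frac1{\min\{\epsilon,\epsilon^*\}}}\;d\epsilon\le C'\sqrt{k\log(1/\epsilon^*)}.
$$
Also $w(S_{\mathcal X})\le\sqrt n$, so $w(S_{\mathcal X})\le C\sqrt H$. Since $J\le9k\le13H$, the choice $t=\sqrt{8H}$ gives the last assertion. ∎

## D Appendix: Proof of Theorem 4

Let $T=S_{\mathcal X-\mathcal X}$, which contains $S_{\mathcal X}$. We first show that many pencils receive both a moderate projection of the signal and a sizeable projection of the difference. We then count rows within each of these pencils.

**The signal.** Take $C_0\ge1$, so that $\bar w\le\sqrt J$, and apply Lemma 3 with $t=\sqrt J$. As in (9), with probability at least $1-2e^{-J/2}$, every $x\in\mathcal X_R$ satisfies $\|z_j(x)\|\le12R$ for more than $J/2$ indices $j$.

**The difference.** This step follows the small-ball method of Mendelson (2015). Let $\psi:\mathbb R\to[0,1]$ be $20$-Lipschitz, equal to $1$ on $[-\frac1{20},\frac1{20}]$ and zero outside $[-\frac1{10},\frac1{10}]$. By (8), $\mathbb E\psi(\langle u_j,\theta\rangle)\le1/10$ for $\theta\in T$.

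Symmetrization, the contraction principle, the symmetry of the $u_j$ and (7) give
$$
\mathbb E\sup_{\theta\in T}\frac1J\sum_j\psi(\langle u_j,\theta\rangle)
\le\frac1{10}+\frac{40}J\,\mathbb E\sup_{\theta\in T}\sum_j\langle u_j,\theta\rangle
\le\frac1{10}+\frac{40\sqrt2\,\bar w}{\sqrt J}.
$$
For $C_0$ large enough, the right side is at most $3/20$. By the bounded differences inequality, the supremum is at most $1/4$ with probability at least $1-e^{-J/50}$. On this event, every $h\in\mathcal X-\mathcal X$ satisfies $\|z_j(h)\|\ge\|h\|/20$ for at least $3J/4$ indices.

**Counting rows.** Suppose that both events hold. Fix $x\ne x'$ in $\mathcal X_R$ and put $h=x-x'$. At least $J/4$ pencils satisfy
$$
\|z_j(x)\|\le12R\qquad\text{and}\qquad\|z_j(h)\|\ge\|h\|/20 .
$$
Fix one of them and put $\alpha=\lambda/24$. Since $N\ge302/\lambda$, we have $\alpha N\ge4\pi$.

At least $2\alpha N/\pi-1$ of the $N$ lines lie within angle $\alpha$ of $z_j(x)^\perp$. (If $z_j(x)=0$, use any line in its place.) At most $\alpha N/(2\pi)+1$ lie within angle $\alpha/4$ of $z_j(h)^\perp$. Discarding the latter leaves at least $\alpha N/\pi$ rows $a$ with
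$$
|\langle a,x\rangle|\le12R\alpha=\frac\mu2,\qquad
|\langle a,h\rangle|\ge\frac{\|h\|}{20}\sin\frac\alpha4\ge c_1\lambda\|h\|,
$$
where $c_1=1/(960\pi)$.

For $|t|\le\mu/2$, we have $|\eta(t)-\eta(t')|\ge\min\{|t-t'|,\mu/2\}$. Moreover $c_1\lambda\|h\|\le2c_1\mu\le\mu/2$. Each of these rows therefore contributes at least $c_1^2\lambda^2\|h\|^2$ to the squared distance between the measurements. Summing, and using $JN\ge m/2$, we obtain
$$
\|\eta(Ax)-\eta(Ax')\|^2\ge\frac J4\cdot\frac{\alpha N}\pi\cdot c_1^2\lambda^2\|h\|^2\ge\frac{c_1^2}{192\pi}\,\lambda^3m\,\|h\|^2. \qquad ∎
$$
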